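\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\title{\textbf{Exact controllability to rest with a prescribed ball-like shape for the multidimensional two-phase Stefan problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-phase Stefan problem without surface tension in a bounded domain of $\mathbb R^n$, $n\ge2$. One control acts in each phase, on an arbitrarily small ball. The solid is diffeomorphic to a ball, is surrounded by the liquid, contains its own control region and avoids the other one. We prove that, in any positive time, both temperatures can be driven exactly to zero and the solid exactly to any prescribed $C^\infty$ shape of this kind. The initial state can be any such shape at rest or, more generally, any such state with the natural signs from which a smooth solution issues. No smallness, proximity or analyticity is assumed. The interface never meets the control regions, and the controlled solution is unique among sufficiently smooth ones. No sign constraint is imposed on the controlled temperatures, and the proof depends on this: the final shape is produced by making the front unstable.
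\end{abstract}

\tableofcontents

\section{Introduction}

The two-phase Stefan problem describes a solid in contact with its melt. Heat diffuses on both sides of the interface, which moves with a speed given by the jump of the heat flux. In crystal growth or casting, the quantity that one wants to prescribe is the shape of the solid. In one space dimension this shape is a number. In higher dimensions it is a hypersurface, and it has to be controlled from a distance.

Let $n\ge2$, $T>0$ and $d_l,d_s>0$. Let $\Omega\subset\mathbb R^n$ be a bounded connected open set of class $C^\infty$, and let $\omega_l,\omega_s$ be open balls with disjoint closures contained in $\Omega$. At time $t$ the solid fills $S(t)\subset\subset\Omega$ and the liquid fills $\Omega\setminus\overline{S(t)}$. The corresponding space-time regions are $Q_s$ and $Q_l$. We denote by $\nu$ the unit normal to $\Gamma(t):=\partial S(t)$ pointing into the liquid, and by $V$ the velocity of $\Gamma(t)$ in that direction. The system is
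\begin{equation}\label{stefan}
\left\{\begin{array}{ll}
u_t-d_l\Delta u=h_l1_{\omega_l}&\text{in }Q_l,\\[2pt]
v_t-d_s\Delta v=h_s1_{\omega_s}&\text{in }Q_s,\\[2pt]
u=0&\text{on }\partial\Omega\times(0,T),\\[2pt]
u=v=0,\quad V=d_s\partial_\nu v-d_l\partial_\nu u&\text{on }\Gamma(t),\ t\in(0,T),\\[2pt]
(u(\cdot,0),v(\cdot,0),S(0))=(u_0,v_0,S_0).
\end{array}\right.
\end{equation}
A solution is \emph{of class $C^m$} if $\Gamma(t)$ is given by embeddings of the unit sphere $\Sp$ that are $C^m$ jointly in space and time, and $u\in C^m(\overline{Q_l})$, $v\in C^m(\overline{Q_s})$.

We call \emph{shape} the interior $S$ of the image of a $C^\infty$ embedding of the closed unit ball in $\mathbb R^n$, provided that
\begin{equation}\label{sep}
\overline{\omega_s}\subset S\quad\text{and}\quad\overline S\subset\Omega\setminus\overline{\omega_l}.
\end{equation}
A state $(u_0,v_0,S_0)$ is \emph{admissible} if $S_0$ is a shape, $u_0\ge0\ge v_0$, and \eqref{stefan} with $h_l=h_s=0$ has a $C^\infty$ solution on some interval $[0,t_0]$, $t_0>0$. We call it the \emph{free solution}. Every state at rest $(0,0,S_0)$ is admissible. For local solvability under compatibility and nondegeneracy conditions, see \cite{HNS,Han,Mei,PSS}; those results are not used below.

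Our main result is the following.

\begin{thm}\label{main}
There is an integer $m_0=m_0(n)$ with the following property. Let $T>0$ and $m\ge m_0$, let $(u_0,v_0,S_0)$ be admissible and let $S_T$ be any shape. Then there are $C^m$ controls $h_l$ and $h_s$, compactly supported in $\omega_l\times[0,T]$ and $\omega_s\times[0,T]$, for which \eqref{stefan} has exactly one solution of class $C^m$ on $[0,T]$. The sets $S(t)$ satisfy \eqref{sep} for all $t$, and
\begin{equation}\label{target}
S(T)=S_T,\qquad u(\cdot,T)=0\ \text{ in }\Omega\setminus\overline{S_T},\qquad v(\cdot,T)=0\ \text{ in }S_T.
\end{equation}
\end{thm}

\begin{remark}
The controlled liquid is allowed to be supercooled and the controlled solid to be superheated, as in \cite{AFLS}. By the maximum principle, a nonzero temperature cannot otherwise vanish at time $T$. Our trajectories use this freedom at the interface itself, during the second half of the time interval. We claim no stability of these trajectories under perturbations of the data or the controls.
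\end{remark}

We now recall the related results. The starting point is the work of Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza \cite{AFLS}. They proved \eqref{target} for $n=1$, with one control in each phase, when the initial temperatures are small and the initial interface is close to the target. Also for $n=1$, stabilization of the two-phase problem is studied in \cite{KK}. For one phase, see \cite{CLT,DPRM} for motion planning and \cite{BFS} for local controllability to trajectories.

Less is known for $n\ge2$. Demarque and Fern\'andez-Cara \cite{DF} control the temperature, but not the interface, in a planar one-phase problem with a regularized Stefan law. Barbu \cite{Bar} studies the control of the phase-transition region. Geshkovski and Maity \cite{GM} control both the temperature and the interface near a flat equilibrium, for one phase in a two-dimensional periodic strip, with positive surface tension. They explain in \cite[Section 2.2]{GM} why the available methods do not cover zero surface tension. We know of no published result on exact control of the interface in \eqref{stefan} for $n\ge2$.

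The proof has to overcome three difficulties that are absent in one dimension.

\begin{itemize}
\item \emph{The target is not analytic.} The linearization at rest used in \cite{AFLS} is not controllable when $n\ge2$; see Section~\ref{sec:lack}. As in the return method \cite{Cor}, we work near a nontrivial trajectory. There, a displacement $\eta$ of the interface solves, to leading order,
\begin{equation}\label{mu}
\eta_t+\mu(-\Delta_\Gamma)^{1/2}\eta=0,\qquad\mu:=d_l\partial_\nu u+d_s\partial_\nu v.
\end{equation}
If $\mu>0$, this equation is smoothing, which works against reaching a general shape. If $\mu<0$, it displays the Mullins--Sekerka instability \cite{MS}, and it is well posed backward in time. We arrange that $\mu>0$ first and $\mu<0$ afterwards. We solve for the interface forward from $S_0$ and backward from $S_T$, while the temperatures are always solved forward.

\item \emph{The two halves must be matched from a distance.} Around $t=T/2$ we bring the solid close to a ball slightly larger than $\omega_s$. There the mismatch is analytic in space and Gevrey in time. We remove it by solving a lateral Cauchy problem from the interface down to $\omega_s$, in the spirit of the flatness approach \cite{DPRM,MRR}.

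\item \emph{The coefficient $\mu$ vanishes to high order at $t=T$.} We confine the free-boundary problem to a collar whose width tends to zero. The errors made outside the collar are removed by null controls that have almost no effect near the interface. This is a weighted Runge-type property; Runge approximation was used for approximate control of shapes in fluids in \cite{GH}.
\end{itemize}

The plan is as follows. Section~\ref{sec:prelim} reformulates the problem in the collar and solves two linear problems there. Section~\ref{sec:heat} constructs the null controls just mentioned. Theorem~\ref{main} is proved in Section~\ref{sec:nonlinear}. Section~\ref{sec:comments} contains further comments.

\section{Preliminaries}\label{sec:prelim}

Set $\theta^+=d_lu$, $\theta^-=d_sv$, $c^+=1/d_l$, $c^-=1/d_s$ and $P^\pm=c^\pm\partial_t-\Delta$. We omit the superscript $\pm$ in statements valid for both phases. We will construct an interface and functions $\theta^\pm$ of class $C^{m+2}$ that vanish on the lateral boundaries, satisfy $V=\partial_\nu\theta^--\partial_\nu\theta^+$, and have $P^\pm\theta^\pm$ supported in the control regions. The controls are then $P^\pm\theta^\pm$.

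If $(u_0,v_0)\ne(0,0)$, the strong maximum principle and Hopf's lemma give $\mu>0$ for the free solution at positive times. We let the system evolve freely for a short time and shift the time origin. Two cases remain:
\begin{itemize}
\item[(A)] $u_0=0$ and $v_0=0$, and the free solution is stationary;
\item[(B)] the free solution satisfies $\mu>0$ on $[0,t_0]$.
\end{itemize}

\subsection{A reference motion}

We may assume that $\omega_s=B_{R_0}$ is centered at the origin. Reduce $t_0<T/4$ and fix $R_1>R_0$ so that the free solution exists on $[0,2t_0]$, its solids are shapes, and these solids and $S_T$ contain $\overline{B_{R_1}}$.

Let $S\supset\overline{B_{R_1}}$ be a shape. By the disc theorem \cite[Chapter 8]{Hir}, any closed $n$-disc smoothly embedded in $B_1$ is mapped onto $\overline{B_{1/2}}$ by a compactly supported diffeomorphism of $B_1$. So the embedding $\iota$ defining $S$ can be chosen with $\iota(B_{1/2})=B_{R_1}$. The shapes $\iota(B_\lambda)$, $1/2\le\lambda\le1$, join $B_{R_1}$ to $S$.

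It follows that there is a family of domains $S^*(t)$, smooth in $t\in[0,T]$ and in a parameter $R\in[R_0,R_1]$, such that $B_R\subset S^*(t)\subset\subset\Omega\setminus\overline{\omega_l}$ and
\[
S^*(t)=\begin{cases}\text{the solid of the free solution}&\text{for }t\le t_0,\\ B_R&\text{for }t\in I:=[T/3,2T/3],\\ S_T&\text{for }t\ge T-t_0.\end{cases}
\]
Let $\Gamma^*$, $\nu^*$, $V^*$ be its boundary, normal and velocity. Let $Q_*^\pm$ be the two reference phases and $d_*$ the distance to $\Gamma^*(t)$. We parametrize $\Gamma^*(t)$ by $X(\sigma,t)$, $\sigma\in\Sp$, with $X_t=V^*\nu^*$ and $X=R\sigma$ on $I$. Near $\Gamma^*$ we use the coordinates $x=X(\sigma,t)+r\nu^*(\sigma,t)$. The time derivative at fixed $x$ becomes
\[
\partial_t-V^*\partial_r-W\cdot\nabla_\sigma ,
\]
where $W$ vanishes at $r=0$, and vanishes identically while $\Gamma^*$ is stationary. The coefficients of $P$ are rational functions of $r$.

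Fix $k=2(m+n+4)$. Let $\gamma$ be smooth on $[0,T]$, symmetric about $T/2$ and nondecreasing on $[0,T/2]$, with $\gamma(t)=t$ near $0$ and $\gamma=1$ on $[t_0,T-t_0]$. For a small parameter $\e_0>0$, put
\[
\e(t)=\e_0\gamma(t)^5,\qquad A(t)=\exp\big(3k(1-\gamma(t)^{-7})\big).
\]
The function $\e$ is the width of the collar. The amplitude $a(t)$ of the temperature is $a=A$, except in case (B) for $t\le T/2$, where $a=1$. We set $\rho=A/a\le1$. Note that $\Gamma^*$ is stationary wherever $a\neq1$.

Next, choose $b\in C^\infty(\Sp\times[0,T])$ with $b>0$ for $t<T/2$ and $b<0$ for $t>T/2$. In case (B) we require that $b$ be the coefficient $\mu$ of the free solution for $t\le t_0$. On $I$ we require that $b$ depend only on $t$, be of Gevrey class $2$, and satisfy
\[
b'(T/2)<0,\qquad b=1\text{ on }[T/3,T_1],\qquad b=-1\text{ on }[T_2,2T/3],
\]
where $T_1=9T/20$ and $T_2=11T/20$. With $p^\pm=(b\mp V^*)/2$ we have
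\begin{equation}\label{slopes}
p^++p^-=b,\qquad a(p^--p^+)=V^*.
\end{equation}

\emph{Unless stated otherwise, constants are independent of $\e_0$ and of $R\in[R_0,R_1]$, and $\e_0$ is assumed small.} The radius $R$ is chosen in Section~\ref{sec:CK}.

\subsection{Function spaces on the collar}

We write $r=\pm\e z$, so that each half of the collar becomes $\mathcal C=\Sp\times(0,1)\times(0,T)$. Let $Z_1,\dots,Z_{n(n-1)/2}$ be the standard rotation fields. They are divergence free on $\Sp$, they span its tangent spaces, and $\sum Z_i^2=\Delta_\Sp$. Set
\[
D_i=\e Z_i,\qquad D_t=\e^2\partial_t,\qquad\bD=(D_1,D_2,\dots,\partial_z).
\]
A \emph{word} is a composition of these fields. It is \emph{tangential} if it does not contain $\partial_z$.

A \emph{coefficient} is a function $q$ on $\mathcal C$ whose image under each word is bounded, and which for $t\in I$ is independent of $\sigma$ and satisfies $|\partial_z^i\partial_t^jq|\le C_iC^j(2j)!$. In the collar, $O(\e_0)$ denotes $\e_0$ times a coefficient. Since $\e^2\gamma^{-8}=\e_0^2\gamma^2$, the logarithmic $D_t$-derivatives of $\e$, $a$ and $\rho$ are $O(\e_0)$. Commutators of the fields are sums of terms $O(\e_0)D_i$.

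Let $|\cdot|_\varpi$ be the norm of $L^2(\mathcal C;\varpi\,d\sigma\,dz\,dt)$, where $\varpi=\rho^{-2}\e^{-n-1}$. Let $\|f\|_\cH$ be the sum of the norms $|\cdot|_\varpi$ of all words of length at most $k$ applied to $f$. On a box of size $\e(t)$ in $\sigma$ and $\e(t)^2$ in $t$, the weights vary by bounded factors. After rescaling the box to unit size, the norm is equivalent to $\rho^{-1}$ times the usual $H^k$ norm. Hence $\cH$ is an algebra with a uniform constant, and
\begin{equation}\label{emb}
|\mathcal Df|\le C\rho\|f\|_\cH\quad\text{for each word $\mathcal D$ of length at most }m+4.
\end{equation}

We also need Gevrey regularity near $J:=[2T/5,3T/5]$. Fix $\zeta\in C_c^\infty(\operatorname{int}I)$ with $0\le\zeta\le1$ and $\zeta=1$ on a neighborhood $J'$ of $J$. For $\beta=(\alpha,j)$, where $\alpha=(i_1,\dots,i_l)$ is any finite sequence of indices and $j\ge0$, put
\[
D^\beta=D_{i_1}\cdots D_{i_l}D_t^j,\qquad|\beta|=l+j,\qquad e(\beta)=l+2j.
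\]
Using powers of a single cut-off function, as in \cite{Kat}, we define
\[
\|f\|_\cG=\sum_\beta c_\beta\|\zeta^{|\beta|}D^\beta f\|_\cH,\qquad c_\beta=\frac{\kappa^{e(\beta)}}{e(\beta)!}.
\]
The term with $|\beta|=0$ is $\|f\|_\cH$. The constant $\kappa\in(0,1]$ is fixed in Section~\ref{sec:heat}. By Leibniz's rule and the inequality
\begin{equation}\label{binom}
\binom l{l'}\binom j{j'}\le\binom{l+2j}{l'+2j'},
\end{equation}
the Banach space $\cG$ is an algebra with a uniform constant. Coefficients act boundedly on it. We denote by $\|f\|_{\cH_i}$ and $\|f\|_{\cG_i}$ the sums of the corresponding norms of all words in $\bD$ of length at most $i$ applied to $f$.

Let $\Delta_t$ be the Laplace--Beltrami operator of $\Gamma^*(t)$, and set
\[
\Delta_\e=\partial_z^2+\e^2\Delta_t,\qquad L^\pm=c^\pm D_t-\Delta_\e,\qquad\cB\psi=a^{-1}(\e\psi)_t-b\,\psi_z.
\]
The unknowns will lie in the Banach spaces
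\begin{align*}
\cX&=\{w:\ w|_{z=0}=w|_{z=1}=0,\ \ \|w\|_\cX:=\|w\|_{\cG_2}+\|D_tw\|_\cG<\infty\},\\
\cY&=\{\psi:\ \Delta_\e\psi=0,\ \psi|_{z=1}=0,\ \ \|\psi\|_\cY:=\|\psi\|_{\cG_2}+\e_0^{-1}\|D_t\psi\|_{\cG_1}<\infty\}.
\end{align*}

\subsection{Reformulation near the interface}

We begin with an approximate solution.

\begin{lem}\label{approx}
There are $\theta_*^\pm\in C^\infty(\overline{Q_*^\pm})$, independent of $\e_0$, which vanish on the lateral boundaries and satisfy $\partial_r\theta_*^\pm=ap^\pm$ on $\Gamma^*$. They and $\cR^\pm:=P^\pm\theta_*^\pm$ have the following properties.
\begin{itemize}
\item[(i)] Each derivative of $\theta_*$ is bounded by $Ca\gamma^{-C}$, and each derivative of $\cR$ by $CA\gamma^{-C}$. In case {\rm(B)}, $\theta_*$ is the free solution near $t=0$.
\item[(ii)] At $r=\pm\e z$ we have $U_*^\pm:=\theta_*^\pm/(a\e)=\pm p^\pm z+O(\e_0)$ and $\|\e\cR^\pm/a\|_\cG\le C\e_0^3$.
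\end{itemize}
\end{lem}

\begin{proof}
Let $N=3(n+1)$. We look for $\sum_{j=1}^N\theta_j(\sigma,t)r^j$ with $\theta_1=ap$ and residual $O(r^{N-1})$. With $\theta_0=0$, this amounts to
\[
(j+2)(j+1)\theta_{j+2}=c\,\partial_t\theta_j+\sum_{i\le j+1}\mathcal L_{ij}\theta_i,\qquad0\le j\le N-2,
\]
where the $\mathcal L_{ij}$ are differential operators in $\sigma$ with smooth coefficients. Since $|a^{(i)}|\le Ca\gamma^{-8i}$, induction gives
\[
|Z^\alpha\partial_t^i\theta_j|\le Ca\gamma^{-4(j-1)-8i}.
\]
We multiply the sum by a fixed cut-off function of $r$. In case (B) the Taylor coefficients of the free solution obey the same recursion on $[0,t_0]$. We then pass from the free solution to the sum by a partition of unity on $[t_0/2,t_0]$, and the residual remains $O(r^{N-1})$. This gives (i).

As $\e\gamma^{-4}=\e_0\gamma$, the function $\theta_jr^j/(a\e)$ is $(\e_0\gamma)^{j-1}$ times a coefficient. Likewise $\e\cR/a$ is $(\e_0\gamma)^N$ times a coefficient, and $\rho^{-1}$ is bounded on its support. Since $\int_0^T(\e_0\gamma)^{2N}\e^{-n-1}dt\le C\e_0^6$, we obtain (ii).
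\end{proof}

Let $z_0\in(0,1/32]$ be the constant defined in \eqref{z0} below. Let $\chi(z)$ be smooth, equal to $1$ near $0$ and to $0$ for $z\ge z_0$. To a small $\mathbf w=(w^+,w^-,\psi)\in\cX\times\cX\times\cY$ we associate the interface
\[
r=\eta(\sigma,t):=\e\,\psi(\sigma,0,t)
\]
and temperatures $\tilde\theta^\pm$ on its two sides, through a transformation of Hanzawa type \cite{Han}:
\begin{equation}\label{hanzawa}
\tilde\theta^\pm\big(\sigma,\e(\pm z+\chi\psi),t\big)=a\e\,\big(U_*^\pm+w^\pm-(1-\chi)p^\pm\psi\big).
\end{equation}
They vanish on the interface, and
\begin{equation}\label{outer}
\tilde\theta-\theta_*=a\e(w-p\psi)\quad\text{for }z\ge z_0.
\end{equation}
We write $\nabla'$ for the gradient along the level sets of $r$. The Stefan condition for the graph $r=\eta$ is $\mathfrak d=0$, where
\begin{equation}\label{defect}
a\,\mathfrak d:=V^*+\eta_t-W\cdot\nabla_\sigma\eta-(1+|\nabla'\eta|^2)\big(\partial_r\tilde\theta^--\partial_r\tilde\theta^+\big)\quad\text{at }r=\eta.
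\end{equation}

\begin{lem}\label{reform}
On a ball of fixed radius in $\cX\times\cX\times\cY$ there are smooth maps $\mathcal N^\pm$ into $\cG$ and $\mathcal M$ into $\cG_1$ such that, in the variables $(\sigma,z,t)$,
\begin{align}
\tfrac\e aP^\pm\tilde\theta^\pm&=L^\pm w^\pm+\tfrac\e a\cR^\pm-\mathcal N^\pm(\mathbf w),\label{bulk}\\
\mathfrak d&=\big(\cB\psi+w_z^++w_z^--\mathcal M(\mathbf w)\big)\big|_{z=0}.\label{bdry}
\end{align}
These maps vanish at $0$, and their differentials have norm at most $C(\e_0+\|\mathbf w\|)$.
\end{lem}

\begin{proof}
Write $\tilde\theta=a\e\,\Theta(\sigma,\xi,t)$ with $\xi=r/\e$. Then $\frac\e aP\tilde\theta=\tilde L\Theta$, where $\tilde L$ is $cD_t-\partial_\xi^2-\e^2\Delta_t$ plus an operator of order at most two in $(D_i,\partial_\xi)$ with coefficients $O(\e_0)$.

Now substitute $\xi=\pm z+\chi\psi$. By the chain rule, $\tilde L\Theta$ is a rational expression in coefficients, in $D_tw$ and $D_t\psi$, and in the $\bD$-derivatives of $w$ and $\psi$ of order at most two. Its denominators can be normalized to the form $1+O(\e_0)+f$ with $\|f\|_\cG\le C\|\mathbf w\|$. Expand them in Neumann series. After subtracting the value $\frac\e a\cR$ at $\mathbf w=0$, we get an analytic map into $\cG$, uniformly bounded on a fixed complex ball. Its second differential is therefore uniformly bounded on a smaller ball.

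The first variation of $\Theta$ at $\mathbf w=0$, with $\xi$ fixed, is
\[
w-(1-\chi)p\psi\mp\chi\psi\,\partial_zU_*=w-p\psi+O(\e_0)\psi.
\]
We have $L\psi=cD_t\psi$, whose norm in $\cG$ is at most $C\e_0\|\psi\|_\cY$. Also $[L,p]$ has coefficients $O(\e_0)$. So the differential at $0$ is $Lw$ up to an operator of norm at most $C\e_0$. This proves the assertions on $\mathcal N$.

On the interface, \eqref{hanzawa} gives
\begin{equation}\label{flux}
\partial_r\tilde\theta^\pm=a\,\frac{p^\pm\pm w_z^\pm}{1\pm\psi_z}.
\end{equation}
Insert this in \eqref{defect}, and use \eqref{slopes}, $Z_i\eta=D_i\psi$ and $W/a=W=O(r)$. We obtain \eqref{bdry} with $\mathcal M$ a rational expression in $(\psi,\bD\psi,w_z^\pm)$ that vanishes to second order at $0$. Evaluated for all $z$, it defines the required map into $\cG_1$.
\end{proof}

\subsection{Well-posedness of two linear problems}

\begin{prop}\label{linear}
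There are uniformly bounded linear operators $\mathcal W^\pm:\cG\to\cX$ with $L^\pm\mathcal W^\pm F=F$. There are also uniformly bounded linear operators $\mathcal K_1$ and $\mathcal K_2$ from $\cG_1$ into the spaces $\cY$ over the time intervals $(0,T_1)$ and $(T_2,T)$, respectively, with $\cB\mathcal K_ig=g$ at $z=0$.
\end{prop}

\begin{proof}
In the first two steps we use the $\cH$ norms instead of the $\cG$ norms. Since $\int_0\e^{-2}dt=\infty$, smooth data that vanish near $t=0$ are dense. It suffices to treat those.

\emph{Step 1: the heat equation.} Let $w$ be the solution of $Lw=F$ with zero Dirichlet data that vanishes near $t=0$. Multiply the equation by $\varpi w$ and by $\varpi D_tw$, and integrate over $\{t<t'\}$, where $t'<T$. The terms at $t=t'$ are nonnegative. Those in which a derivative falls on the weight or on the metric carry a factor $\e_0$, and Poincar\'e's inequality in $z$ absorbs them. Together with the elliptic $H^2$ estimate on rescaled boxes, this gives
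\[
|w|_\varpi+|\bD w|_\varpi+|\bD^2w|_\varpi+|D_tw|_\varpi\le C|F|_\varpi ,
\]
uniformly in $t'$. Tangential words preserve the boundary conditions, and their commutators with $L$ have coefficients $O(\e_0)$. So the estimate extends to tangential words of length at most $k$. The identity $w_{zz}=cD_tw-\e^2\Delta_tw-F$ yields the remaining derivatives, by induction on the number of factors $\partial_z$. Thus $\|w\|_{\cH_2}+\|D_tw\|_\cH\le C\|F\|_\cH$.

\emph{Step 2: the interface equation.} Consider $(0,T_1)$, where $b$ has a positive lower bound. If $\Delta_\e\psi=0$ and $\psi|_{z=1}=0$, then $-\psi_z|_{z=0}$ is the Dirichlet-to-Neumann operator applied to $\psi|_{z=0}$. This operator has order one and positive principal symbol. Hence $\cB\psi=g$ is a forward parabolic equation on $\Sp$, and it has a unique smooth solution that vanishes near $t=0$.

For $\beta=(\alpha,j)$ with $|\beta|\le k+1$ and $j\le k$, write $e=e(\beta)$ and set
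\[
\psi_\beta=\e^{e-1}Z^\alpha\partial_t^j(\e\psi),\qquad g_\beta=\e^ea^{-1}Z^\alpha\partial_t^j(ag).
\]
The function $\psi_\beta$ differs from $D^\beta\psi$ by shorter words with coefficients $O(\e_0)$. Since $\psi_{zz}=-\e^2\Delta_t\psi$, the quantity $\sum_\beta|\bD\psi_\beta|_\varpi$ is equivalent to $\|\psi\|_{\cH_2}$. Differentiating the equations gives $|\Delta_\e\psi_\beta|_\varpi\le C\e_0\|\psi\|_{\cH_2}$ and
\begin{equation}\label{diffB}
\partial_t(\e^{1-e}\psi_\beta)=a\e^{-e}\big(b\,\partial_z\psi_\beta+g_\beta+r_\beta\big)\quad\text{at }z=0.
\end{equation}
Here $r_\beta$ is a sum of terms $O(\e_0)\partial_z\psi_{\beta'}$ with $|\beta'|\le k$. The weighted $L^2$ norm of its trace is at most $C\e_0\|\psi\|_{\cH_2}$.

Multiply \eqref{diffB} by $\varpi a^{-1}\e^e\psi_\beta$ and integrate. The left-hand side becomes
\begin{equation}\label{good}
\frac12\int_0^{T_1}\frac{\e^{2e-n-2}}{a\rho^2}\,\frac d{dt}\big\|\e^{1-e}\psi_\beta|_{z=0}\big\|^2_{L^2(\Sp)}\,dt.
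\end{equation}
We have $2e-n-2\le4k$, and $a\rho^2$ is $A$ or $A^2$. So the logarithmic derivative of the weight in \eqref{good} with respect to $\gamma$ is at most $20k\gamma^{-1}-21k\gamma^{-8}\le0$. The weight is therefore nonincreasing in $t$, and \eqref{good} is nonnegative. On the right-hand side, Green's formula and Poincar\'e's inequality give
\[
\int_{z=0}\varpi\,b\,\psi_\beta\,\partial_z\psi_\beta\le-C^{-1}|\bD\psi_\beta|_\varpi^2+C\e_0\|\psi\|_{\cH_2}^2.
\]
The term containing $g_\beta$ is at most $C\|g\|_{\cH_1}|\bD\psi_\beta|_\varpi$. For $|\beta|\le k$ this is the trace inequality. For $|\beta|=k+1$ we have $g_\beta=D_ig_{\beta'}$ with $|\beta'|=k$, and we use
\[
\int_{z=0}(D_ig_{\beta'})\,\psi_\beta\,d\sigma=\iint\big(\partial_zg_{\beta'}\,D_i\psi_\beta-D_ig_{\beta'}\,\partial_z\psi_\beta\big)\,d\sigma\,dz.
\]
Summing over $\beta$, we get $\|\psi\|_{\cH_2}\le C\|g\|_{\cH_1}$.

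Next, $\dot\psi:=\e(\e\psi)_t=D_t\psi+O(\e_0)\psi$ satisfies $\|\Delta_\e\dot\psi\|_\cH\le C\e_0\|\psi\|_{\cH_2}$. At $z=0$ and $z=1$ it coincides with $(1-z)\e a(g+b\psi_z)$, whose $\cH_1$ norm is at most $C\e_0\|g\|_{\cH_1}$. Apply the $H^1$ estimate for the Dirichlet problem to the tangential words of length at most $k$, and recover the normal derivatives from the equation. This yields $\|D_t\psi\|_{\cH_1}\le C\e_0\|g\|_{\cH_1}$.

On $(T_2,T)$ we have $b<0$. The change $t\mapsto T-t$ reduces the problem to the previous one, with $(b,g)$ replaced by $(-b,-g)$. Thus $\mathcal K_2$ solves the equation backward from $t=T$.

\emph{Step 3: the Gevrey norms.} For $t\in I$ the operators $L$ and $\Delta_\e$ commute with $D_i$ and $D_t$. So does $\cB$ on $I\setminus(T_1,T_2)$, where it equals $\e_0^{-1}D_t\mp\partial_z$. Put $C_\beta f=|\beta|(D_t\zeta)\zeta^{|\beta|-1}D^\beta f$. For $|\beta|\ge1$,
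\[
L(\zeta^{|\beta|}D^\beta w)=\zeta^{|\beta|}D^\beta F+c\,C_\beta w,\qquad
\cB(\zeta^{|\beta|}D^\beta\psi)=\zeta^{|\beta|}D^\beta g+\e_0^{-1}C_\beta\psi,
\]
the latter at $z=0$. By induction on $|\beta|$, the right-hand sides belong to $\cH$ and $\cH_1$, and the functions on the left are strong solutions that vanish near the starting time. By uniqueness for the Cauchy problems, Steps 1 and 2 apply to them.

Write $D^\beta=D^{\beta'}D$, where $D$ is $D_t$ or some $D_i$. Then $|\beta|c_\beta\le c_{\beta'}$. Since $D_t\zeta=\e_0^2\zeta'$, we get, for every $M$,
\[
\sum_{|\beta|\le M}c_\beta\|C_\beta f\|_{\cH_i}\le C\e_0^2\sum_D\sum_{|\beta'|<M}c_{\beta'}\|\zeta^{|\beta'|}D^{\beta'}Df\|_{\cH_i}.
\]
Also $\zeta^{|\beta|}D^\beta D_tf=D_t(\zeta^{|\beta|}D^\beta f)-C_\beta f$. Because we sum over all sequences $\alpha$, it makes no difference whether the fields $\bD$ stand to the left or to the right of $D^\beta$. We now multiply the estimates of Steps 1 and 2 by $c_\beta$, sum over $|\beta|\le M$, absorb the terms $C_\beta$, and let $M\to\infty$.
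\end{proof}

\section{Null controllability with a constraint near the interface}\label{sec:heat}

In this section $Q_*$ is one of the reference phases, and $\omega$ is the ball concentric with its control region and of half the radius. The sections of $Q_*$ are connected, because $n\ge2$. We denote by $\Sigma$ the lateral boundary of $Q_*$ and by $\mathbf n$ the exterior spatial normal.

\subsection{A Carleman inequality}

By \cite[Lemma 1.1]{FI}, the section $t=0$ carries a smooth function that is positive inside, vanishes on the boundary and has critical points only in $\omega$. In the liquid, we add to it a small multiple of a nonnegative cut-off function equal to $1$ near $\partial\Omega$ and to $0$ near $\Gamma^*(0)$. We transport the result by the flow of an extension of $V^*\nu^*$ supported near $\Gamma^*$. This produces $\ell\in C^\infty(\overline{Q_*})$ with
\[
\ell=0\text{ on }\Gamma^*,\qquad\ell>0\text{ elsewhere},\qquad\partial_{\mathbf n}\ell<0\text{ on }\Sigma,\qquad\nabla\ell\ne0\text{ outside }\omega.
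\]
Let $K=1+\sup|\nabla^2\ell|$. Fix $\lambda\ge1$ with $\lambda|\nabla\ell|^2\ge2K+1$ outside $\omega$, and put $\varphi=e^{\lambda\ell}-1$. There are constants $0<c_1\le c_2$, common to both phases, with $c_1d_*\le\varphi\le c_2d_*$. For $s\ge1$ we set
\begin{equation}\label{z0}
z_0=\frac{c_1}{32c_2},\qquad\tau=s\gamma^{-6},\qquad\Phi=\tau\Big(\varphi-\frac{c_1\e}4\Big).
\end{equation}
These choices give
\begin{equation}\label{gap}
\Phi\ge\frac{sc_1\e_0}{4\gamma}\ \text{ if }d_*\ge\frac\e2,\qquad\Phi\le-\frac{sc_1\e_0}{8\gamma}\ \text{ if }d_*\le4z_0\e.
\end{equation}

The next estimate is that of Fursikov and Imanuvilov \cite{FI}. We give the computation because the domain moves and the weights are different.

\begin{prop}\label{carleman}
Let $P^*=-c\partial_t-\Delta$. There are $s_0$ and $C$ such that, for all $s\ge s_0$ and all $f\in C^\infty(\overline{Q_*})$ vanishing on $\Sigma$ and near $t=0$ and $t=T$,
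\[
\|Ae^\Phi f\|_{L^2(Q_*)}\le C\|Ae^\Phi P^*f\|_{L^2(Q_*)}+C\|\tau^{3/2}Ae^\Phi f\|_{L^2(\omega\times(0,T))}.
\]
\end{prop}

\begin{proof}
Put $g=Ae^\Phi f$, $\vartheta=K\lambda e^{\lambda\ell}$ and
\[
M_1=-\Delta-\tau^2|\nabla\varphi|^2,\qquad M_2=-c\partial_t+2\tau\nabla\varphi\cdot\nabla+\tau\Delta\varphi+2\tau\vartheta.
\]
Then $|M_1g+M_2g-Ae^\Phi P^*f|\le Cs\gamma^{-8}|g|$. On $\Sigma$ we have $g=0$ and $|g_t|\le C|\partial_{\mathbf n}g|$. Integration by parts gives
\begin{align*}
\iint M_1g\,M_2g\ge{}&2\iint\tau\big(\nabla^2\varphi(\nabla g,\nabla g)+\vartheta|\nabla g|^2\big)
+2\iint\tau^3\big(\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-\vartheta|\nabla\varphi|^2\big)g^2\\
&-C\iint\tau^2\gamma^{-1}g^2+\int_\Sigma(-\tau\partial_{\mathbf n}\varphi-C)|\partial_{\mathbf n}g|^2.
\end{align*}
Since $\nabla^2\varphi=\lambda e^{\lambda\ell}(\lambda\nabla\ell\otimes\nabla\ell+\nabla^2\ell)$, the first integrand is nonnegative. The bracket in the second is at least $\lambda e^{\lambda\ell}|\nabla\varphi|^2(\lambda|\nabla\ell|^2-2K)$, which has a positive lower bound outside $\omega$. The boundary term is nonnegative for large $s$. Hence
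\[
\iint\tau^3g^2\le C\|Ae^\Phi P^*f\|_{L^2}^2+C\iint_{\omega\times(0,T)}\tau^3g^2+C\iint s^2\gamma^{-16}g^2.
\]
As $\tau^3=s^3\gamma^{-18}$, the last term is absorbed for large $s$.
\end{proof}

\subsection{Null controls with a small effect near the interface}

Let $\chi_1$ and $\chi_2$ be fixed smooth functions of $z=d_*/\e$. We take $\chi_1=1$ for $z\le1/2$ and $\chi_1=0$ for $z\ge3/4$. We take $\chi_2=1$ for $z\le2z_0$ and $\chi_2=0$ for $z\ge3z_0$.

\begin{prop}\label{runge}
One can fix $\kappa$, independently of $\e_0$ and $R$, so that the following holds. Let $\e_0$ be small, $j\in\mathbb N$ and $\delta'>0$. Consider the functions $F$ that vanish for $d_*<\e/2$ and satisfy $\gamma^jF/A\in L^2(Q_*)$. There is a linear map $F\mapsto y$ on this space such that $Py=F$ outside $\overline\omega$, $y=0$ on $\Sigma$, and
\begin{equation}\label{small}
\big\|\tfrac\e a[P,\chi_2]y\big\|_\cG\le\delta'\,\|\gamma^jF/A\|_{L^2(Q_*)}.
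\end{equation}
If the extension of $F$ by zero to $t\notin(0,T)$ is of class $H^k$, then outside $\overline\omega$ the function $y$ is $C^{m+2}$ up to the boundary and vanishes to order $m+2$ at $t=0$ and $t=T$.
\end{prop}

\begin{proof}
By \eqref{gap}, $A^{-1}e^{-\Phi}F\in L^2$. Proposition~\ref{carleman} and the Riesz theorem provide $(y,h)$, linear in $F$, such that $\iint yP^*f=\iint(F+h1_\omega)f$ for all $f$ as in that proposition, and
\[
\|A^{-1}e^{-\Phi}y\|_{L^2}+\|\tau^{-3/2}A^{-1}e^{-\Phi}h\|_{L^2}\le C\|A^{-1}e^{-\Phi}F\|_{L^2}.
\]
Here $C$ does not depend on $s$. Since $\Phi\le Cs\gamma^{-6}$, the weight $Ae^\Phi$ decays faster than every power of $\gamma$. So $y$, extended by zero to a slightly longer time interval, solves $Py=F+h1_\omega$ with zero Dirichlet data in the sense of transposition. It is therefore the strong solution. The last assertion follows from local parabolic regularity up to the boundary \cite{LSU} and the choice of $k$.

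In $\{0<d_*<4z_0\e\}$ we have $Py=0$. Interior estimates on parabolic cylinders of size comparable to $\e(t)$ give
\begin{equation}\label{interior}
\big\|\tfrac\e a[P,\chi_2]y\big\|_\cH\le C\big\|\e^{-(n+4)/2}y/A\big\|_{L^2(d_*<4z_0\e)}.
\end{equation}
Moreover, for $t\in I$, the function $y(\cdot,t)$ extends holomorphically to a complex ball of radius comparable to $\e_0$ around each point of $\operatorname{supp}\nabla\chi_2$. There it is bounded by a constant times the quadratic mean of $y$ on such a cylinder. Now $D^\beta y$ is obtained by applying $e(\beta)$ spatial vector fields to $y$, since $c\,y_t=\Delta y$. Cauchy's inequalities on nested balls bound $D^\beta y$, and its images under words of length at most $k+1$, by $C^{1+e(\beta)}e(\beta)!$ times that mean. There are at most $C^e$ indices $\beta$ with $e(\beta)=e$. Hence \eqref{interior} holds with $\cG$ in place of $\cH$ if $\kappa$ is a sufficiently small constant.

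By \eqref{gap}, the right-hand side of \eqref{interior} is at most
\[
C(\e_0)\sup_{0<\gamma\le1}\Big(\gamma^{-j-5(n+4)/2}\,e^{-3sc_1\e_0/(8\gamma)}\Big)\,\|\gamma^jF/A\|_{L^2}.
\]
With $\e_0$ fixed, we obtain \eqref{small} by taking $s$ large.
\end{proof}

\section{Controllability of the two-phase Stefan problem}\label{sec:nonlinear}

We first construct a trajectory that satisfies all the requirements except the Stefan condition during $J$. We then correct it, and finally prove uniqueness.

\subsection{A fixed-point argument}

In view of \eqref{outer}, we define on $Q_*^\pm$
\[
F^\pm(\mathbf w)=-(1-\chi_1)\cR^\pm-[P^\pm,\chi_1]\big(a\e(w^\pm-p^\pm\psi)\big).
\]
This map is affine in $\mathbf w$, and its values vanish for $d_*<\e/2$. By Lemma~\ref{approx} and $a\rho=A$, there is $j$ with $\|\gamma^jF^\pm/A\|_{L^2}\le C(\e_0)(1+\|\mathbf w\|)$. Let $y^\pm(\mathbf w)$ be given by Proposition~\ref{runge}, and put
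\[
E^\pm(\mathbf w)=\tfrac\e a[P^\pm,\chi_2]\,y^\pm(\mathbf w).
\]
We choose $\delta'$ so that $\|E^\pm(0)\|_\cG$ and the Lipschitz constants of $E^\pm$ are at most $\e_0^3$.

Let $\pi_1(t)$ be of Gevrey class $2$, equal to $1$ on $[0,2T/5]$ and to $0$ near $[T_1,T]$. Let $\pi_2(t)=\pi_1(T-t)$. Consider the map $\mathbf w\mapsto(\hat w^+,\hat w^-,\hat\psi)$ given by
\begin{align*}
\hat w^\pm&=\mathcal W^\pm\big(\mathcal N^\pm(\mathbf w)-\tfrac\e a\cR^\pm+E^\pm(\mathbf w)\big),\\
\hat\psi&=(\pi_1\mathcal K_1+\pi_2\mathcal K_2)\big(\mathcal M(\mathbf w)-\hat w_z^+-\hat w_z^-\big).
\end{align*}
Multiplication by $\pi_i$ is uniformly bounded on $\cY$. By Lemmas~\ref{approx} and~\ref{reform} and Proposition~\ref{linear}, the image of $0$ has norm at most $C\e_0^3$, and the Lipschitz constant on the ball of radius $\e_0$ is at most $C\e_0$. So there is a fixed point, with
\begin{equation}\label{size}
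\|\mathbf w\|\le C\e_0^3.
\end{equation}
By \eqref{bulk} and \eqref{bdry}, it satisfies $P\tilde\theta=[P,\chi_2]y$ in the collar, and $\mathfrak d=0$ for $t\notin J$.

Let $\chi_3(x)$ be a cut-off function equal to $1$ near $\overline\omega$ and supported in the concentric ball of $3/2$ times its radius. We define $\theta=\tilde\theta$ in the part $z\le z_0$ of the collar, and
\[
\theta=\theta_*+\chi_1(\tilde\theta-\theta_*)+(1-\chi_2)(1-\chi_3)y\qquad\text{for }d_*\ge z_0\e.
\]
The second formula also equals $\tilde\theta$ for $z\le2z_0$. Outside the support of $\chi_3$,
\[
P\theta=(1-\chi_1)\cR+[P,\chi_1](\tilde\theta-\theta_*)+\chi_1P\tilde\theta+F-[P,\chi_2]y=0.
\]

We now examine the ends of the time interval; in this paragraph constants may depend on $\e_0$. The derivatives of $F$ of order at most $k$ remain in $L^2$ after division by any power of $\gamma$. So the last assertion of Proposition~\ref{runge} applies to $y$. Near an end where $a=A$, \eqref{emb} and \eqref{hanzawa} bound the derivatives of $\tilde\theta$ of order at most $m+2$ by $CA\gamma^{-C}$. The same bound holds for the derivatives of
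\[
\eta_t=a\,\big(b\psi_z-w_z^+-w_z^-+\mathcal M\big)\big|_{z=0}.
\]
Since $|\eta|\le C\e$ tends to $0$, both $\eta$ and $\theta$ vanish to order $m+2$ at that end. This gives \eqref{target}, and also the initial condition in case (A). In case (B) we have $\rho=A$ near $t=0$. By \eqref{emb}, $w^\pm$ and $\psi$ then decay, with their derivatives, faster than every power of $t$. So the trajectory agrees with the free solution to order $m+2$ at $t=0$.

\subsection{Recovery of the Stefan condition}\label{sec:CK}

On $J'$ we have $a=1$, $\e=\e_0$ and $S^*(t)=B_R$. By \eqref{defect}, the defect disappears if we add to $\theta^-$ a function $q$ with
\begin{equation}\label{lateral}
P^-q=0\ \text{ near the interface},\qquad q=0\ \text{ and }\ \partial_rq=G:=\frac{\mathfrak d}{1+|\nabla'\eta|^2}\ \text{ on it}.
\end{equation}
We must solve this problem far enough into the solid to reach $\omega_s$.

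Let $\psi_0=\psi|_{z=0}$. Write $x=\big(R+\e_0(\psi_0+\xi)\big)\sigma$ and $q=\e_0Q(\sigma,\xi,t)$. The equation becomes
\[
c^-\big(D_t-(D_t\psi_0)\partial_\xi\big)Q=Q_{\xi\xi}+\frac{\e_0(n-1)}{|x|}Q_\xi+\frac1{|x|^2}\sum_i\big(D_i-(D_i\psi_0)\partial_\xi\big)^2Q.
\]
Solving for $Q_{\xi\xi}$, we put \eqref{lateral} in the form
\begin{equation}\label{CK}
Q_{\xi\xi}=f_0D_tQ+f_1\sum_iD_i^2Q+\sum_if_{2,i}D_iQ_\xi+f_3Q_\xi,\qquad Q|_{\xi=0}=0,\quad Q_\xi|_{\xi=0}=G.
\end{equation}

To a function $f(\sigma,t)$ we associate the formal series
\[
\langle f\rangle(\varsigma)=\sum_\beta\frac{\varsigma^{e(\beta)}}{e(\beta)!}\sup_{\Sp\times J'}|D^\beta f|.
\]
Let $\ll$ denote coefficientwise domination. By \eqref{binom} and the definition,
\[
\langle fg\rangle\ll\langle f\rangle\langle g\rangle,\qquad\sum_i\langle D_if\rangle\ll\partial_\varsigma\langle f\rangle,\qquad\langle D_tf\rangle\ll\partial_\varsigma^2\langle f\rangle.
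\]
By \eqref{emb}, $\langle f|_{z=0}\rangle(\kappa)\le C\|f\|_\cG$. So \eqref{bdry} and \eqref{size} give $\langle G\rangle(\kappa)\le C\e_0^3\le1$. For the same reason, the coefficients in \eqref{CK} are holomorphic functions of $|\xi|\le1$ with values in the Banach algebra normed by $\langle\cdot\rangle(\kappa)$. Their norms are bounded by a constant $C_*$ independent of $\e_0$ and $R$.

Let $\sum_iQ_i(\sigma,t)\xi^i$ be the formal solution of \eqref{CK}. By induction on $i$, the series $\sum_i\langle Q_i\rangle(\varsigma)\xi^i$ is dominated by the solution $Y$ of
\[
Y_{\xi\xi}=\frac{C_*\,(2Y_{\varsigma\varsigma}+Y_{\varsigma\xi}+Y_\xi)}{(1-\varsigma/\kappa)(1-\xi)},\qquad Y|_{\xi=0}=0,\quad Y_\xi|_{\xi=0}=\frac1{1-\varsigma/\kappa}.
\]
By the Cauchy--Kovalevskaya theorem, $Y$ converges for $|\varsigma|,|\xi|\le3\delta$, where $\delta\in(0,1/3)$ \emph{depends only on $C_*$ and $\kappa$}. Hence $Q$ is a $C^\infty$ solution of \eqref{CK} for $|\xi|<3\delta$. Each $Q_i$ is obtained from $G$ by a linear differential operator, so $Q$ vanishes for $t\notin J$.

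We now take $\e_0$ small and choose
\[
R=R_0+\delta\e_0.
\]
This is legitimate, since $\delta$ and all smallness conditions on $\e_0$ are uniform in $R$. By \eqref{size}, we may assume $|\psi_0|<\delta/2$ at all times. As $B_R\subset S^*(t)$, the solids satisfy \eqref{sep}. For $-3\delta<\xi\le-2\delta$ we have $|x|<R_0-\delta\e_0/2$.

We multiply $q$ by a smooth function of $\xi$ equal to $1$ for $\xi\ge-2\delta$ and to $0$ for $\xi\le-5\delta/2$, and add the product to $\theta^-$. This changes $P^-\theta^-$ only on a compact subset of $\omega_s\times J$. The Stefan condition now holds at all times, and the existence part of Theorem~\ref{main} is proved.

\subsection{Uniqueness of the controlled solution}

By \eqref{flux}, \eqref{size} and the bound on $G$, the coefficient \eqref{mu} of our solution is
\[
\mu=a(b+\tilde b),\qquad|\tilde b|+|D_t\tilde b|\le C\e_0^3.
\]
For small $\e_0$, it can vanish in $(0,T)$ only near $t=T/2$. There the interface is the fixed sphere $\partial B_R$ and $\mu_t\le b'+C\e_0<0$. So at each time $t_*<T$, including the initial period of free evolution, one of the following holds:
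\begin{itemize}
\item[(a)] $\mu\ge0$ on some interval $[t_*,t_1]$, $t_1>t_*$;
\item[(b)] $\mu_t<0$ at every zero of $\mu(\cdot,t_*)$, the derivative being taken along the normal trajectories.
\end{itemize}
The next result therefore completes the proof of Theorem~\ref{main}.

\begin{prop}\label{unique}
Let $m\ge m_0(n)$. Consider two $C^m$ solutions $(\theta,\Gamma)$ and $(\theta',\Gamma')$ with the same controls that coincide at time $t_*<T$. If the first satisfies \eqref{sep} and either {\rm(a)} or {\rm(b)}, then they coincide on some interval $[t_*,t_1]$, $t_1>t_*$.
\end{prop}

\begin{proof}
We use the calculus of first-order pseudodifferential operators and the sharp G\aa rding inequality \cite{Hor,Tay}. These require a finite number of derivatives of the coefficients, depending only on $n$. This and \eqref{quad} below determine $m_0$.

\emph{Step 1: reduction to the interface.} Take $t_1-t_*$ small and use normal coordinates around $\Gamma'(t)$. Then $\Gamma(t)$ is a graph $r=\eta(\sigma,t)$ with $\eta(\cdot,t_*)=0$. Extend $\theta^\pm$ across $\Gamma$ as $C^m$ functions, and put $w^\pm=\theta'^\pm-\theta^\pm$ on the phases of the second solution. The function $Pw$ is supported between the two interfaces and is bounded by $C|\eta|$.

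Let $\mu^\pm=\partial_r\theta^\pm|_{r=\eta}$. The sum $\mu^++\mu^-$ is a positive multiple of $\mu$ and inherits (a) or (b). We call it $\mu$ from now on. Taylor's formula and the two Stefan conditions give, at $r=0$,
\begin{equation}\label{diff}
w^\pm=\mu^\pm\eta+O(\eta^2),\qquad\eta_t=\partial_rw^+-\partial_rw^-+O(\eta)+O\big(|(\eta,\nabla_\sigma\eta)|^2\big).
\end{equation}
Here the symbols $O$ stand for linear or quadratic expressions with regular coefficients. At each time, the $H^2(\Sp)$ norms of the quadratic terms are bounded by
\begin{equation}\label{quad}
C\|\eta\|^2_{H^{n+3}}\le C\|\eta\|_{L^2}\|\eta\|_{H^{2n+6}}\le C\|\eta\|_{L^2}.
\end{equation}

Let $\bar w^\pm(\cdot,t)$ be harmonic with the same boundary values as $w^\pm(\cdot,t)$. On $\Gamma'$ we have $\partial_r\bar w^\pm=\mp\Lambda w^\pm$ up to operators of order zero. Here $\Lambda=\Lambda(t)$ has principal symbol $|\xi|_t$, the length of the covector $\xi$ in the metric of $\Gamma'(t)$. The function $\bar w_t$ is harmonic, and its boundary values are bounded in $H^{-1/2}$ by $C(\|\eta_t\|_{H^{-1/2}}+\|\eta\|_{H^{1/2}})$. Its $L^2$ norm obeys the same bound.

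For $t\le t_1$, let $\|\cdot\|_i$ be the norm of $L^2(t_*,t;H^i(\Sp))$. The function $w-\bar w$ has zero initial and boundary values. Maximal $L^2$ regularity and the trace inequality give
\[
\|\partial_r(w-\bar w)\|_{1/2}+(t_1-t_*)^{-1/4}\|\partial_r(w-\bar w)\|_0\le C\big(\|\eta_t\|_{-1/2}+\|\eta\|_{1/2}\big).
\]
Insert this in \eqref{diff}. For small $t_1-t_*$ we obtain first $\|\eta_t\|_{-1/2}\le C\|\eta\|_{1/2}$, and then $\|\eta_t+\mu\Lambda\eta\|_{1/2}\le C\|\eta\|_{1/2}$.

Let $H=(1-\Delta_\Sp)^{1/4}\eta$, and let $\cA(t)$ be a symmetric operator on $L^2(\Sp)$ with principal symbol $\mu|\xi|_t$. With norms in $L^2(\Sp)$, we have shown that
\begin{equation}\label{ineq}
\int_{t_*}^t\|H_t+\cA H\|^2\le C\int_{t_*}^t\|H\|^2\quad\text{for all }t\in[t_*,t_1],\qquad H(t_*)=0.
\end{equation}

\emph{Step 2: $H$ vanishes.} In case (a), G\aa rding's inequality gives $\cA\ge-C$. Then $H=0$ by \eqref{ineq} and Gronwall's lemma.

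In case (b) we use a Carleman argument of Calder\'on type. After reducing $t_1$, we have $\partial_t(\mu|\xi|_t)\le K'\mu^2|\xi|_t$ for some large $K'$. By G\aa rding's inequality, for every number $\tau\ge0$ and every regular $g$,
\[
(\cA_tg,g)\le K'(\cA g,\mu g)+C\|g\|^2\le\|(\cA+\tau)g\|^2+C_0(1+\tau)\|g\|^2.
\]
Let $\phi'(t)=e^{-(C_0+1)(t-t_*)}$. If $g$ vanishes at $t_*$ and $t_1$, integration by parts and the previous bound with $\tau=s\phi'$ give
\begin{align*}
\int\|g_t+(\cA+s\phi')g\|^2&\ge\int\Big(\|(\cA+s\phi')g\|^2-(\cA_tg,g)-s\phi''\|g\|^2\Big)\\
&\ge\int(s\phi'-C_0)\|g\|^2.
\end{align*}
Take $g=e^{-s\phi}\vartheta H$, where $\vartheta(t)$ is nonincreasing, equal to $1$ on $[t_*,t_2]$ for some $t_2>t_*$, and zero at $t_1$. Since \eqref{ineq} holds for every $t$, it also holds with the nonincreasing weight $\vartheta^2e^{-2s\phi}$. For large $s$ we deduce
\[
s\int\vartheta^2e^{-2s\phi}\|H\|^2\le C\int|\vartheta'|^2e^{-2s\phi}\|H\|^2\le Ce^{-2s\phi(t_2)}.
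\]
Letting $s\to\infty$, we find that $H=0$ on $[t_*,t_2]$.

In both cases the interfaces coincide for a short time. So do the temperatures, by uniqueness for the heat equation.
\end{proof}

\section{Additional comments}\label{sec:comments}

\subsection{Lack of controllability with one control and for the linearized system}\label{sec:lack}

Neither control can be removed from Theorem~\ref{main}. The argument is the one given for $n=1$ in \cite{AFLS}. If $h_s=0$, $v_0\le0$ and $v_0\not\equiv0$, the strong maximum principle gives $v(\cdot,T)<0$ in $S(T)$. The liquid is treated in the same way.

The theorem cannot be obtained by inverting the linearization at rest. Let $S_0$ have an analytic boundary $\Gamma$. The linearized system consists of two controlled heat equations in fixed domains, with zero Dirichlet data, and of the law $\eta_t=d_s\partial_\nu v-d_l\partial_\nu u$. Suppose that $u$ and $v$ vanish at $t=0$ and $t=T$. Then $\int_0^Tu\,dt$ and $\int_0^Tv\,dt$ are harmonic near $\Gamma$ and vanish on $\Gamma$, so their normal derivatives are analytic. Hence only analytic displacements $\eta(T)-\eta(0)$ can be produced. For $n=1$ this is no restriction.

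\subsection{Boundary controls and open questions}

For transfers between states at rest, the control in the liquid can be replaced by a Dirichlet control on any nonempty open part of $\partial\Omega$. It suffices to enlarge $\Omega$ across that part, place $\omega_l$ in the added region, and restrict the solution. The reference motion stays in the original domain, and so does the interface when $\e_0$ is small.

The assumption that the solid is diffeomorphic to a ball serves to bring the whole interface close to $\partial\omega_s$. We do not know whether a solid torus can be controlled exactly from a small ball that the interface never meets. We also have no estimate of the cost of the controls in terms of $T$ and the regularity of $S_T$.

\end{document}
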